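# The cost of minimizing a monotone sequence of auxiliary functions by cutting planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty method minimizes convex auxiliary functions $F_1,\dots,F_N$ of $n$ variables one after another. We determine how many subgradient evaluations a deterministic method needs for the whole sequence when it may reuse everything it has computed. We assume that the functions take values in $[0,1]$ on a cube, that the tolerances start at $1/32$ or below and at least halve at each stage, and that the minimal value moves by no more than the current tolerance. Up to absolute constant factors, an increasing sequence then costs as much as its last problem alone. A decreasing sequence costs as much as its last $n$ problems solved from scratch. Without monotonicity nothing can be saved. We give cutting algorithms attaining these bounds and prove matching lower bounds.

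## 1. Introduction

Zabotin and Kazaeva [1] (see also [2]) solve a convex programming problem by approximating the epigraphs of auxiliary functions $F_k=f+P_k$, where $P_k$ is a general increasing sequence of exterior penalties. Since the epigraphs shrink, every cut remains valid when the penalty changes, and their algorithm keeps all of them. They remark that with vanishing tolerances it implements the penalty method.

This suggests two questions. How much are the inherited cuts worth? And does it matter that the penalties increase? If the auxiliary functions decrease, as in interior approximation schemes, old cuts become invalid, but old points remain good. One might expect these two kinds of inheritance to be equally useful.

We show that they differ by a factor of up to the dimension. For $N$ stages with tolerances $2^{-k-4}$, under the assumptions of Section 2, the optimal numbers of oracle calls have the orders

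$$nN\ \ \text{(increasing)},\qquad nN\min\{n,N\}\ \ \text{(decreasing)},\qquad nN^2\ \ \text{(arbitrary)}.$$

For a single problem on a cube the optimal order is $n\ln(1/\Delta)$. It is attained by the centre of gravity method [3, 4], and the lower bound is due to Nemirovski and Yudin [5]. Restarting this method at every stage gives the best bound we know of in the literature for general monotone sequences.

Reuse of cuts in related problems has been studied for families of dual problems [6] and for parameterized mixed-integer problems [7]. The closest complexity result we know is [8]. It shows that packing and covering linear programs can be reoptimized cheaply under only restricting or only relaxing updates, but not under both, assuming the strong exponential time hypothesis. Our bounds concern general convex functions, are unconditional, and separate the two monotone directions.

## 2. Problem setting

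Let $D_0\subset\mathbb R^n$ be a convex body, let $F_1,\dots,F_N$ be finite convex functions on $\mathbb R^n$, and put $F_k^*=\min\{F_k(x):x\in D_0\}$. Positive tolerances $\Delta_1,\dots,\Delta_N$ are given.

At stage $k$ a method queries points $y\in D_0$. Each query returns $F_k(y)$ and a subgradient of $F_k$ at $y$, chosen by the oracle. The method ends the stage by naming a point $x_k$, queried during this stage, with

$$F_k(x_k)\le F_k^*+\Delta_k. \tag{1}$$

Only then does it get access to $F_{k+1}$. Methods are deterministic and have unlimited memory. We count queries and not arithmetic operations.

The main theorem uses the conditions

$$\Delta_1\le 1/32,\qquad \Delta_{k+1}\le\Delta_k/2, \tag{2}$$

$$0\le F_k\le1\ \text{ on } D_0,\qquad |F_{k+1}^*-F_k^*|\le\Delta_k. \tag{3}$$

Denote by $\mathcal C$ the least worst-case total number of queries over sequences satisfying (3). Denote by $\mathcal C_\uparrow$ and $\mathcal C_\downarrow$ the same quantity when, in addition, $F_{k+1}\ge F_k$, respectively $F_{k+1}\le F_k$, on $D_0$.

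Put $L_k=\ln(1/\Delta_k)$ for $k\geq1$ and $L_k=0$ for $k\le0$. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are absolute.

**Theorem 1.** *Let $D_0$ be a cube and let (2) hold. For all $n,N\ge1$,*

$$\mathcal C_\uparrow\asymp nL_N,\qquad \mathcal C_\downarrow\asymp n\sum_{k=N-n+1}^{N}L_k,\qquad \mathcal C\asymp n\sum_{k=1}^{N}L_k .$$

*The upper bounds hold for every convex body $D_0$.*

We use Grünbaum's theorem [9]: a closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume.

It has the following standard consequence. Let a convex body $S\subset D_0$ contain a minimizer $x^*$ of $F$ on $D_0$ and a convex body $T$ on which $F\le F(x^*)+H$, where $H\ge\Delta$. Then the centre of gravity method, started from $S$, reaches accuracy $\Delta$ in

$$O\bigl(1+\ln(\operatorname{vol}S/\operatorname{vol}T)+n\ln(H/\Delta)\bigr) \tag{4}$$

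queries. Indeed, by that time it has either found a minimizer or cut off a point of $x^*+(\Delta/H)(T-x^*)$. Taking $S=T=D_0$ at every stage gives the upper bound for $\mathcal C$.

## 3. The cutting algorithm for increasing functions and discussion

Conditions (2) and (3) are not needed in this section. We assume that $F_1\le F_2\le\cdots$ on $D_0$, that $\Delta_1\ge\Delta_2\ge\cdots$, and that a number $\bar\gamma\le F_1^*$ is known. Let $D\subset D_0$ be a convex body and $V\geq0$ a number such that $F_k\le\bar\gamma+V$ on $D$ for all $k$.

For exterior penalties, $D$ is the admissible set and $V=\max_Df-\bar\gamma$. The penalties may be arbitrarily large outside $D$, and the algorithm uses neither $D$ nor $V$.

As in [1], we keep all cuts and test the gap to the minimum of the polyhedral model. The cut is made at a different point, the centroid of a level set of the model. This combines ideas of [3, 4] and of the level method [10].

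Put $\mu_0(x)\equiv\bar\gamma$, $\sigma_0=\bar\gamma$, $\varphi=+\infty$, $i=0$, $k=1$. Throughout, $\gamma_i=\min_{D_0}\mu_i$.

1. Put
$$\eta_i=\min\Bigl\{\Delta_k+\gamma_i-\sigma_{k-1},\ \max\{\Delta_k,(\varphi-\gamma_i)/2\}\Bigr\},\qquad S_i=\{x\in D_0:\mu_i(x)\le\gamma_i+\eta_i\}.$$

2. Query the centroid $y_i$ of $S_i$ and obtain a subgradient $g_i$. Put
$$\mu_{i+1}(x)=\max\{\mu_i(x),\,F_k(y_i)+\langle g_i,x-y_i\rangle\},$$
and replace $\varphi$ by $\min\{\varphi,F_k(y_i)\}$.

3. If $\varphi-\gamma_{i+1}\le\Delta_k$, let $x_k$ be the best point of this stage, put $\sigma_k=\gamma_{i+1}$ and $\varphi=+\infty$, and increase $k$ by one.

4. If $k\le N$, increase $i$ by one and go to step 1.

During stage $k$ all models lie below $F_k$ on $D_0$, so step 3 guarantees (1). Put

$$\delta_i=\gamma_{i+1}-\gamma_i\ge0,\qquad \ell_k=\ln\Bigl(1+\frac{\sigma_k-\sigma_{k-1}}{\Delta_k}\Bigr).$$

If some stage never ends, we treat it as the last one and put $\sigma_k=\lim\gamma_i\le F_k^*$. The count below then rules this out.

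**Lemma 1.** *The sum of $\ln(1+\delta_i/\eta_i)$ over the iterations of stage $k$ is at most $4\ell_k$.*

**Proof.** Let $\alpha_i$ and $\beta_i$ be the two entries of the minimum defining $\eta_i$. The sum of $\ln(1+\delta_i/\alpha_i)$ telescopes to $\ell_k$.

Put $R_i=\sigma_k-\gamma_i$. Since $\sigma_k\le F_k^*\le\varphi$, we have $\beta_i\ge\max\{\Delta_k,R_i/2\}\ge(\Delta_k+R_i)/3$. Hence

$$\frac{\delta_i}{\beta_i}\le\frac{3(R_i-R_{i+1})}{\Delta_k+R_i}\le3\ln\frac{\Delta_k+R_i}{\Delta_k+R_{i+1}},$$

and these terms sum to $3\ell_k$. QED

**Theorem 2.** *Under the assumptions of this section, the total number of queries is*

$$O\Bigl(N+\ln\frac{\operatorname{vol}D_0}{\operatorname{vol}D}+n\ln\Bigl(1+\frac V{\Delta_N}\Bigr)+n\sum_{k=1}^N\ell_k\Bigr).$$

*If $F_N^*-F_k^*\le\omega\Delta_k$ for all $k$, then $\sum_k\ell_k\le(\omega+2)\ln(1+V/\Delta_N)$.*

**Proof.** Call an iteration *successful* if $F_k(y_i)\le\gamma_i+\eta_i$, a *jump* if $\delta_i>\eta_i/2$, and *ordinary* if it is neither.

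After a successful iteration the gap $\varphi-\gamma_{i+1}$ is at most $\eta_i$. Thus the first success of stage $k$ makes the gap at most $\Delta_ke^{\ell_k}$. Every later success halves the gap or ends the stage. So the stage has at most $2+\ell_k/\ln2$ successes. By Lemma 1 it has at most $4\ell_k/\ln(3/2)$ jumps.

To count ordinary iterations, note that a convex function $\mu$ on $D_0$ with minimum $\gamma$ satisfies

$$\operatorname{vol}\{\mu\le\gamma+\eta'\}\le(\eta'/\eta)^n\operatorname{vol}\{\mu\le\gamma+\eta\},\qquad 0<\eta\le\eta'. \tag{5}$$

This follows by a homothety centred at a minimizer.

We also have $\eta_{i+1}\le\eta_i+\delta_i$. Within a stage, $\alpha_i$ grows by $\delta_i$ and $\beta_i$ does not grow. At a change of stage, $\eta_{i+1}=\Delta_{k+1}\le\Delta_k\le\eta_i$. Applying (5) to $\mu_i$ therefore gives, for every iteration,

$$\operatorname{vol}S_{i+1}\le(1+2\delta_i/\eta_i)^n\operatorname{vol}S_i.$$

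For an ordinary iteration, the nonempty set $\{\mu_{i+1}\le\gamma_i+\eta_i\}$ lies in $S_i\cap\{x:\langle g_i,x-y_i\rangle<0\}$. Grünbaum's theorem and (5), now applied to $\mu_{i+1}$, give

$$\operatorname{vol}S_{i+1}\le\Bigl(1-\frac1e\Bigr)\Bigl(\frac{\eta_i+\delta_i}{\eta_i-\delta_i}\Bigr)^n\operatorname{vol}S_i\le\Bigl(1-\frac1e\Bigr)\Bigl(1+\frac{4\delta_i}{\eta_i}\Bigr)^n\operatorname{vol}S_i .$$

By Lemma 1, the product of all factors $(1+4\delta_i/\eta_i)^n$ is at most $\exp(16n\sum_k\ell_k)$. On the other hand, $D\subset\{\mu_i\le\gamma_i+V\}$, so (5) gives $\operatorname{vol}S_i\ge(1+V/\Delta_N)^{-n}\operatorname{vol}D$. Comparing these estimates bounds the number of ordinary iterations as claimed.

For the last assertion put $\varepsilon_k=F_N^*-\sigma_k+\Delta_N$. Then $\varepsilon_0\le V+\Delta_N$, and $\Delta_N\le\varepsilon_k\le(\omega+2)\Delta_k$ for $k\ge1$. Therefore

$$\ell_k\le\ln\bigl(1+(\omega+2)(\varepsilon_{k-1}/\varepsilon_k-1)\bigr)\le(\omega+2)\ln(\varepsilon_{k-1}/\varepsilon_k),$$

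and the sum telescopes. QED

Under (2) and (3) we may take $D=D_0$, $\bar\gamma=0$, $V=1$, $\omega=2$. Since $N\le L_N/\ln2$, we obtain $\mathcal C_\uparrow=O(nL_N)$.

For a concrete penalty, let $f$ be $G$-Lipschitz on $D_0$ and let $P_k=r_k\operatorname{dist}(\cdot,D)^2$ with increasing $r_k>0$. Then $0\le\min_Df-F_k^*\le G^2/(4r_k)$, so the tolerances $\Delta_k=G^2/(4r_k)$ give $\omega=1$. Whatever the growth of $r_k$, the bound for solving all $N$ penalty problems has the order of (4) for the last one, plus $O(N)$.

## 4. The cutting algorithm for decreasing functions and discussion

Now let (2) and (3) hold and let $F_{k+1}\le F_k$ on $D_0$. The inherited object is a simplex on which the function is known to be small. It is enlarged by exchanging vertices, as in Lenstra's rounding procedure [11]. Put $\nu=n+1$.

**Lemma 2.** *Let $F$ be convex and let $K=\{x\in D_0:F(x)\le\lambda\}$ contain a known $n$-simplex $T$. With $O(n\ln\nu)$ queries one can find either a simplex $T'\subset K$ with $\operatorname{vol}T'\ge\nu\operatorname{vol}T$, or a convex body $S$ with $K\subset S\subset D_0$ and $\operatorname{vol}S\le(4\nu^3)^n\operatorname{vol}T$.*

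**Proof.** Let $b(x)$ be the largest absolute value of the barycentric coordinates of $x$ with respect to $T$. Put $Q=\{x:b(x)\le2\nu^2\}$. Then

$$\operatorname{vol}Q\le(4\nu^2)^nn!\operatorname{vol}T\le(4\nu^3)^n\operatorname{vol}T.$$

Start with $S=D_0\cap Q$. We maintain $T\subset K\cap Q\subset S$.

If $S$ has no point $p$ with $b(p)=2\nu^2$, then $K\subset Q$ by convexity, and we return $S$.

Otherwise take such a point $p$, and let $c$ be the centroid of $S$. Put $y=c$ if $b(c)\ge\nu$, and $y=c+(p-c)/\nu$ if not. In both cases $b(y)\ge\nu$. Query $y$. If $F(y)\le\lambda$, replacing the appropriate vertex of $T$ by $y$ gives $T'$.

If $F(y)>\lambda$, intersect $S$ with $\{x:\langle g,x-y\rangle\le0\}$, where $g\neq0$ is the subgradient. The opposite closed part of $S$ contains the set $S\cap\{x:\langle g,x-c\rangle\ge0\}$, or its image under the homothety with centre $p$ and ratio $1-1/\nu$. Hence at least the fraction $(1-1/\nu)^n/e\ge e^{-2}$ of the volume is removed. Now repeat the step. Since $T\subset S$, there are $O(n\ln\nu)$ repetitions. QED

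The algorithm solves stages $k\le n$ from scratch by the centre of gravity method. It then takes a simplex $T\subset D_0$ of largest volume and puts $\lambda_n=1$, $\Delta_0=1$. A stage $k>n$ proceeds as follows, with $j=k-n$.

1. Put $\lambda_k=F_j(x_j)+\Delta_j$ and $\theta_j=\Delta_j/(3\Delta_{j-1})$. Replace $T$ by $x_j+\theta_j(T-x_j)$.

2. Apply Lemma 2 to $F_k$, $\lambda_k$ and $T$. As long as it returns a simplex $T'$, replace $T$ by $T'$ and apply it again.

3. Starting from the resulting body $S$, find $x_k$ by the centre of gravity method with $H=4\Delta_j$.

Thus the working level lags $n$ stages behind the current problem.

**Theorem 3.** *Under (2) and (3), for a decreasing sequence this algorithm satisfies (1) and makes $O\bigl(n\sum_{k=N-n+1}^NL_k\bigr)$ queries.*

**Proof.** For $N\le n$ this is (4), so let $N>n$.

We check by induction that $F_k\le\lambda_k$ on $T$. Before step 1 we have $F_k\le F_{k-1}\le\lambda_{k-1}$ on $T$, and $F_k(x_j)\le F_j(x_j)$. By (1) and (3), $\lambda_{k-1}-F_j(x_j)\le3\Delta_{j-1}$. Convexity gives $F_k\le\lambda_k$ on the contracted simplex, and step 2 preserves this. Also

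$$\lambda_k-F_k^*\le2\Delta_j+(F_j^*-F_k^*)\le4\Delta_j,$$

so step 3 is justified.

The volume of $T$ never exceeds its initial value. The total number $M$ of enlargements therefore satisfies

$$M\ln\nu\le n\sum_{j\le N-n}\ln(1/\theta_j)=n\bigl((N-n)\ln3+L_{N-n}\bigr)\le3nL_{N-n},$$

where we used $L_j\ge j\ln2$. Lemma 2 is applied $M+N-n$ times, at a total cost of $O(n^2L_{N-n})$.

By (4), step 3 costs $O(n\ln\nu+n(L_k-L_{k-n}))$, and a stage $k\le n$ costs $O(nL_k)$. These costs sum to

$$O\Bigl(n^2L_{N-n}+n\sum_{k>N-n}L_k\Bigr).$$

Finally, $nL_{N-n}\le\sum_{k>N-n}L_k$. QED

## 5. Lower bounds and discussion

We use resisting oracles, which build the functions while answering. If the method stops early, the construction is completed with arbitrary further queries. The result is a fixed sequence consistent with all answers.

The first lemma is the classical bound of [5]. We include a proof because we need the minimal value to be prescribed.

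**Lemma 3.** *For every integer $J\geq1$, any $nJ$ successive queries in $[-1,1]^n$ can be answered with values at least $16^{-J}$, consistently with a convex function whose minimum on the cube is $0$ and whose maximum there is at most $1$.*

**Proof.** For sign vectors $b_j\in\{-1,1\}^n$ put $c_0=0$, $c_j=c_{j-1}+2\cdot4^{-j}b_j$, and

$$g(z)=\max\Bigl\{0,\ \max_{1\le j\le J}4^{-j}\bigl(\|z-c_j\|_\infty-4^{-j}\bigr)\Bigr\}.$$

Since $\|c_l-c_j\|_\infty\le4^{-j}$ for $l\ge j$, the point $c_J$ lies in the cube, $g(c_J)=0$, and $g\le1$ on the cube.

The $j$-th group of $n$ queries fixes $b_j$. Given $z$, choose an unfixed coordinate maximizing the distance from $z$ to $c_{j-1}$ in that coordinate. Fix its sign so as to move away from $z$. Then $d=\|z-c_j\|_\infty$ is attained at a fixed coordinate whatever the remaining signs are, and $d\ge2\cdot4^{-j}$.

Every later term of $g(z)$ is at most $4^{-j-1}(d+4^{-j})\le4^{-j}(d-4^{-j})$. So $g(z)$ and a subgradient are already determined, and $g(z)\ge16^{-j}$. QED

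Use a new function from Lemma 3 at each stage, with the largest $J$ such that $16^{-J}>\Delta_k$. This gives $\mathcal C=\Omega(n\sum_kL_k)$. Using one function for all stages gives

$$\mathcal C_\uparrow,\ \mathcal C_\downarrow=\Omega(nL_N). \tag{6}$$

It remains to prove the stronger bound for $\mathcal C_\downarrow$. The function of Lemma 3 becomes four times flatter in all directions after every $n$ queries. A convex function lying below it, with nearly the same minimum, inherits this flatness, so that construction cannot be repeated many times.

We will instead maintain a convex body of slopes that are still available. A group of queries proportional to its dimension will reduce its *volume* by only a constant factor.

Write $h_A(z)=\max_{a\in A}\langle a,z\rangle$, and let "symmetric" mean symmetric about the origin. Let $a$ be uniform in a symmetric convex body $A\subset\mathbb R^m$ with covariance matrix $\Sigma$. If $X=\langle a,u\rangle$ has variance one, its density is even and log-concave. We use the following facts:

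- the density of $X$ is at most $1$ [12];
- $\mathbb EX^4\le6$, by the moment inequality for increasing hazard rates [13] applied to $|X|$;
- $\det\Sigma\ge(2\pi e)^{-m}(\operatorname{vol}A)^2$, because the Gaussian distribution maximizes entropy for a given covariance.

In the next two lemmas $m\ge6400$ and $q=\lfloor m/6400\rfloor$. The device of freezing constraints once they become tight comes from discrepancy theory (e.g., [14]).

**Lemma 4.** *Let $A\subset\mathbb R^m$ be a symmetric convex body with identity covariance. Let $Z$ be a subspace of dimension at most $m/8$. Let finitely many vectors $e_l$ satisfy $|e_l|^2\le m$ and $\sum_l|e_l|^2\le m^2$.*

*There is a rule producing symmetric compact sets*

$$A\cap\{|a|\le10\sqrt m\}\supset G_0\supset G_1\supset\dots\supset G_q,\qquad \operatorname{vol}G_i\ge\operatorname{vol}A/50,$$

*where $G_i$ is produced after an arbitrary point $a_i\in G_{i-1}$ has been chosen. At the end there is a vector $u\perp Z$ with $|u|\le1$ and*

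$$\langle a_i,u\rangle\le-3\ \ (1\le i\le q),\qquad |\langle a,u\rangle|\le1\ \ (a\in G_q),\qquad |\langle e_l,u\rangle|\le9\ \ \text{for all } l. \tag{7}$$

**Proof.** Expectations refer to a uniform point $a\in A$. Let $W$ be spanned by the eigenvectors of $\sum_le_le_l^T$ with eigenvalues above $8m$. Then $\dim W\le m/8$.

Start with $u_0=0$. Given $u_0,\dots,u_i$, put

$$Y_i=\{a\in A:|\langle a,u_\tau\rangle|\le1\ \text{for all }\tau\le i\},\qquad w_i=\mathbb E\bigl[\mathbf 1_{Y_i}(a)\langle a,u_i\rangle a\bigr].$$

Call $e_l$ *frozen* if $|\langle e_l,u_\tau\rangle|\ge1$ for some $\tau\le i$. Let $U_i$ be the span of $Z$, $W$, $a_1,\dots,a_i$, $w_0,\dots,w_i$ and the frozen vectors. Let $\Pi_i$ be the orthogonal projection onto $U_i^\perp$. Define

$$G_i=\{a\in Y_i:\ |a|\le10\sqrt m,\ |\Pi_ia|\ge\sqrt m/2\}.$$

These sets are symmetric, compact and nested. When $a_{i+1}\in G_i$ is chosen, put

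$$d_{i+1}=-\frac{4\,\Pi_ia_{i+1}}{|\Pi_ia_{i+1}|^2},\qquad u_{i+1}=u_i+d_{i+1}.$$

We have $d_{i+1}\perp U_i$, $d_{i+1}\in U_{i+1}$ and $|d_{i+1}|\le8/\sqrt m$. So the steps are mutually orthogonal, and

$$|u_i|^2=\sum_{\tau\le i}|d_\tau|^2\le64q/m\le1/100.$$

Take $u=u_q$. Since $a_i\in Y_{i-1}$, we have $\langle a_i,u_i\rangle\le1-4$, and later steps are orthogonal to $a_i$. One step changes $\langle e_l,u_i\rangle$ by at most $8$, and this product is constant once $e_l$ is frozen. Together with $G_q\subset Y_q$, this proves (7).

It remains to bound the volume of each $G_i$, which also shows that the construction can continue. As $u_i\perp W$, the number of frozen vectors is at most

$$\sum_l\langle e_l,u_i\rangle^2\le8m|u_i|^2\le0.08m.$$

Thus $\dim U_i\le m/4+0.08m+2q\le m/2$, and the rank $p$ of $\Pi_i$ is at least $m/2$. We have $\mathbb E|\Pi_ia|^2=p$. The fourth moment bound and the Cauchy–Schwarz inequality give $\mathbb E|\Pi_ia|^4\le6p^2$. By the Paley–Zygmund inequality,

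$$\mathbb P\{|\Pi_ia|\ge\sqrt m/2\}\ge\mathbb P\{|\Pi_ia|^2\ge p/2\}\ge1/24.$$

Markov's inequality gives $\mathbb P\{|a|>10\sqrt m\}\le1/100$.

Finally, put $X_i(a)=\sum_{\tau=1}^i\mathbf 1_{Y_{\tau-1}}(a)\langle a,d_\tau\rangle$. On $Y_i$ this equals $\langle a,u_i\rangle$, and outside $Y_i$ its absolute value exceeds $1$. Since $d_{i+1}\perp w_i$,

$$\mathbb EX_{i+1}^2\le\mathbb EX_i^2+2\langle w_i,d_{i+1}\rangle+|d_{i+1}|^2=\mathbb EX_i^2+|d_{i+1}|^2.$$

Hence $\mathbb P\{a\notin Y_i\}\le\mathbb EX_i^2\le1/100$. Altogether, $\mathbb P\{a\in G_i\}\ge1/24-2/100>1/50$. QED

Put $\kappa=40000$. Inequalities between functions of $(\zeta,t)$ below are understood on $\mathbb R^m\times[0,\infty)$.

**Lemma 5.** *Let $A$ be a symmetric convex body in the unit ball of $\mathbb R^m$, let $\rho>0$, and let $J\ge1$ be an integer. There is a procedure of $qJ$ moves with the following properties.*

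*(a) Before move $i$ it specifies a function $\Phi_i(\zeta,t)$. It then receives any point with $t\ge0$ and releases a linear function $\psi_i\le\Phi_i$ that equals $\Phi_i$ at this point.*

*(b) We have $h_A(\zeta)+2\rho t\ge\Phi_1\ge\dots\ge\Phi_{qJ}\ge2\rho\kappa^{-J}t$.*

*(c) After the last move it returns a symmetric convex body $A'\subset A$ and a vector $s$ such that*

$$\operatorname{vol}A'\ge50^{-J}\operatorname{vol}A,\qquad |s|\le2(2\pi e)^4\rho\,(\operatorname{vol}A')^{-8/m},$$

$$h_{A'}(\zeta-ts)\le\Phi_{qJ}(\zeta,t),\qquad \psi_i(s,1)\le0\ \text{ for all } i.$$

**Proof.** Put $A_0=A$, $c_0=0$ and $r_j=\rho\kappa^{-j}$. The moves form rounds $j=0,\dots,J-1$ of length $q$. Let $\Sigma_j$ be the covariance matrix of $A_j$, and put $|a|_j=|\Sigma_j^{-1/2}a|$.

In round $j$ we apply Lemma 4 to $A_j$ in the coordinates $a\mapsto\Sigma_j^{-1/2}a$, $u\mapsto\Sigma_j^{1/2}u$, which preserve $\langle a,u\rangle$. In the original coordinates its data are as follows:

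- $Z$ is spanned by eigenvectors for the $\lfloor m/8\rfloor$ smallest eigenvalues of $\Sigma_j$;
- the vectors $e_l$ are $a/(10\cdot400^{j-j'})$, where $a$ runs over the points chosen in the rounds $j'<j$.

If $G$ is the current set of Lemma 4, put

$$\Phi(\zeta,t)=h_G(\zeta-tc_j)+2r_jt.$$

On receiving a point, choose $a\in G$ attaining this support function there, and release

$$\psi(\zeta,t)=\langle a,\zeta-tc_j\rangle+2r_jt.$$

At the end of the round Lemma 4 gives a vector $u^{(j)}$. Put $A_{j+1}=\operatorname{conv}G_q$ and $c_{j+1}=c_j+r_ju^{(j)}$. After the last round return $A'=A_J$ and $s=c_J$. Property (a) and the volume bound are immediate.

*The vectors $e_l$ are admissible.* A linear functional of variance one on $A_j$ has density at most $1$. On $A_{j+1}$ its density is therefore at most $50$, and its variance is at least $1/(12\cdot50^2)>200^{-2}$. Hence $|a|_{j+1}\le200|a|_j$. A point chosen in round $j'$ has $|a|_{j'}\le10\sqrt m$, so the corresponding vector satisfies $|e_l|_j^2\le4^{-(j-j')}m$. These numbers sum to at most $qm/3\le m^2$.

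*The functions $\Phi$ decrease.* Within a round the sets $G$ shrink. Between rounds, (7) and $2r_{j+1}\le r_j$ give

$$h_{A_{j+1}}(\zeta-tc_{j+1})+2r_{j+1}t\le h_{G_q}(\zeta-tc_j)+2r_jt.$$

Support functions of symmetric sets are nonnegative. This proves (b) and the inequality for $h_{A'}$ in (c).

*All released functions are nonpositive at $(s,1)$.* If $\psi$ was released in round $j'$, then (7) gives

$$\psi(s,1)=2r_{j'}+\sum_{j\ge j'}r_j\langle a,u^{(j)}\rangle\le r_{j'}\Bigl(2-3+90\sum_{l\ge1}(400/\kappa)^l\Bigr)<0.$$

*The vector $s$ is short.* Let $\lambda$ be the $(\lfloor m/8\rfloor+1)$-th smallest eigenvalue of $\Sigma_j$. All eigenvalues are at most $1$, so $\det\Sigma_j\le\lambda^{m/8}$. Since $u^{(j)}\perp Z$ and $|\Sigma_j^{1/2}u^{(j)}|\le1$,

$$|u^{(j)}|\le\lambda^{-1/2}\le(\det\Sigma_j)^{-4/m}\le(2\pi e)^4(\operatorname{vol}A')^{-8/m}.$$

It remains to use $\sum_jr_j\le2\rho$. QED

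**Theorem 4.** *If $D_0$ is a cube and (2) holds, then $\mathcal C_\downarrow=\Omega\bigl(n\sum_{k=N-n+1}^NL_k\bigr)$.*

**Proof.** Put $m=\lfloor\min\{n,N\}/2\rfloor$. If $m<6400$, the claim follows from (6). So let $m\ge6400$.

Let $I=\{N-m+1,\dots,N\}$; all sums over $l$ below run within $I$. For $k\in I$ we have $\Delta_k\le2^{-m}$. Put

$$\rho_k=\Delta_k^{1/2},\qquad J_k=\lfloor L_k/200\rfloor.$$

Then $J_k\ge L_k/400$ and $\rho_k\kappa^{-J_k}\ge\Delta_k$.

By an affine change of variables take $D_0=[0,1]^m\times[-1,1]^{n-m}$. Denote the first $m$ coordinates by $t_l$, $l\in I$. From the others form $B=\lfloor(n-m)/m\rfloor$ disjoint blocks $z^1,\dots,z^B\in\mathbb R^m$, so that $Bm\ge n/4$. Any remaining coordinates are unused.

Each block has a body $A^b$, initially $[-1/(4m),1/(4m)]^m$. For all $k\le N-m$ put

$$g_k(x)=\max_bh_{A^b}(z^b),\qquad F_k(x)=\frac14+g_k(x)+2\sum_l\rho_lt_l .$$

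*Construction of stage $k\in I$.* In each block start the procedure of Lemma 5 with $A^b$, $\rho_k$ and $J_k$. Its variables are $(\zeta^b,t_k)$, where

$$\zeta^b=z^b-\sum_{l<k}t_ls_l^b,$$

and $s_l^b$ is the vector returned in block $b$ at stage $l$.

Given a query, consider the blocks that have moves left. Select one whose current value $\Phi(\zeta^b,t_k)$ is largest, and make one move in that block only. This can be done for $BqJ_k$ queries. Block $b$ eventually returns a body $\widetilde A^b$, which replaces $A^b$ at the next stage, and a vector $s_k^b$.

Let $g_k(x)$ be the maximum of all functions $\psi(\zeta^b,t_k)$ released at this stage and of the $B$ functions $h_{\widetilde A^b}(\zeta^b-t_ks_k^b)$. This is a nonnegative convex function. Put

$$F_k(x)=\frac14+g_k(x)+2\sum_{l>k}\rho_lt_l-2\sum_{l\le k}\Delta_lt_l .$$

Consider any of these $BqJ_k$ queries. By Lemma 5 and the choice of the block, no term of $g_k$ determined later exceeds the function just released at the query point. So the oracle can return the value and a subgradient of $F_k$ from the terms already determined. By Lemma 5(b), at this point

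$$g_k(x)\ge2\Delta_kt_k. \tag{8}$$

*The sequence decreases.* By Lemma 5, on $D_0$ we have

$$g_k\le\max_bh_{A^b}(\zeta^b)+2\rho_kt_k\le g_{k-1}+2\rho_kt_k,$$

because the functions $h_{A^b}(\zeta^b)$ are among the terms of $g_{k-1}$. Hence $F_k\le F_{k-1}-2\Delta_kt_k\le F_{k-1}$.

*Condition (3) holds.* On $D_0$ every function of the sequence is at least $1/4-2m2^{-m}\ge0$ and at most $F_1\le1/2+2m2^{-m/2}\le1$.

At most $m$ stages belong to $I$, and the numbers $J_l$ do not decrease. So at stage $k$ we have $\operatorname{vol}\widetilde A^b\ge(2m)^{-m}50^{-mJ_k}$. Since $50^{8J_k}\le\Delta_k^{-1/6}$, Lemma 5(c) gives

$$|s_k^b|\le2(2\pi e)^4(2m)^8\Delta_k^{1/3}\le2(2\pi e)^4(2m)^82^{-m/3}\le1/m.$$

Thus the point with $t_l=1$ for $l\le k$, $t_l=0$ for $l>k$, and $z^b=\sum_{l\le k}s_l^b$ lies in $D_0$. There $\zeta^b=s_k^b$, so $g_k=0$ by Lemma 5(c). Consequently

$$F_k^*=\frac14-2\sum_{l\le k}\Delta_l,\qquad F_{k-1}^*-F_k^*=2\Delta_k\le\Delta_{k-1}.$$

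*The count.* By (8), each of the first $BqJ_k$ queries of stage $k\in I$ satisfies

$$F_k(x)-F_k^*\ge2\Delta_kt_k+2\Delta_k(1-t_k)>\Delta_k.$$

So the stage needs more than $BqJ_k=\Omega(nL_k)$ queries. Since $m\ge\min\{n,N\}/3$ and $L_k$ increases, $\sum_{k\in I}L_k\ge\frac13\sum_{k>N-n}L_k$. QED

This completes the proof of Theorem 1.

The proof of Theorem 4 remains valid if each function is disclosed completely at the end of its stage. Thus, in the worst case, full knowledge of all previous problems saves only a constant factor on a decreasing sequence of length at most $n$.

That lower bound concerns general monotone sequences, the generality in which [1] treats exterior penalties. It makes no claim about special families such as $f$ plus decreasing multiples of one fixed barrier, where old cuts can be reweighted. Its proof also uses the determinism of the method. We do not know whether randomization can improve the order of $\mathcal C_\downarrow$.
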